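# Noisy SGD in Two-Layer ReLU Networks: Dimension-Free Global Convergence with an Optimal Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how long noisy stochastic gradient descent with weight decay takes to train a two-layer ReLU network to global optimality. The network has finite width, both layers are trained, the activation is neither smoothed nor truncated, and the inputs follow an arbitrary distribution on the unit ball. Let $\lambda$ be the weight decay and $\varepsilon$ the accuracy. We show that $O(1/(\lambda^2\varepsilon))$ neurons and $\exp(O(1/(\lambda^2\varepsilon)))$ steps bring the predictor within $\varepsilon$ of a network that is $\varepsilon$-optimal among networks of all widths. Neither number depends on the input dimension or the sample size. A final phase at low temperature makes the weights themselves $\varepsilon$-optimal, at the cost of a factor polynomial in the dimension. The exponent adapts to the spectrum of the inputs, and the running time is polynomial in $1/\lambda$ and $1/\varepsilon$ when the inputs have bounded rank. Under the gap exponential time hypothesis, no algorithm achieves an exponent $o(1/(\lambda^2\varepsilon))$. As a consequence of our convergence result, effective width collapse holds in approximate form at finite width and after finitely many steps.

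## 1 Introduction

Two-layer ReLU networks trained with weight decay are among the simplest models that learn features. The global minimizers of their training objective are well understood. They solve a convex problem over measures, they are sparse, and they obey generalization bounds that do not involve the width (Bach, 2017; de Dios and Bruna, 2020). These properties say something about stochastic gradient descent (SGD) only if SGD finds a global minimizer. The objective, however, is neither convex nor smooth, and it is hard to minimize in the worst case.

Mean-field theory gives a qualitative answer: with injected noise, an infinitely wide network converges to the minimizer of a free energy (Mei et al., 2018). Liang, Jacobs and Montúfar (2026) recently used this theory to show that the neurons of a trained ReLU network align along finitely many directions. They smooth and truncate the neurons, send width and time to infinity, and pass to subsequences as the temperature vanishes. They point out that an analysis from initialization to convergence is missing for ReLU neurons themselves. Bach and Chizat (2021) likewise ask for quantitative versions of the mean-field guarantees. We therefore ask: *How many neurons and steps does noisy SGD need to find a global minimizer, and could another algorithm do substantially better?*

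**Main Contributions.** We consider finite ReLU networks, arbitrary bounded inputs, and convex smooth losses, including the square and logistic losses.

- In Theorem 2, we show that noisy SGD learns a nearly optimal predictor with a width and a number of steps that do not depend on the dimension or the sample size. The number of steps is exponential only in an effective dimension $\mathcal D\le 2/(\lambda^2\varepsilon)$.
- In Theorem 3, we show that lowering the temperature once turns the last iterate into an approximate global minimizer of the weight-decay objective. The total cost in dimension $d$ is $\mathrm{poly}(d)\,e^{O(\mathcal D)}$.
- In Theorem 4, we show that the exponent $1/(\lambda^2\varepsilon)$ is optimal among all algorithms, in each of its two parameters, under the gap exponential time hypothesis.
- In Corollary 5, we deduce approximate width collapse for the actual iterates.

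To our knowledge, these are the first guarantees that noisy SGD globally minimizes this objective on arbitrary data at a total cost polynomial in the dimension.

**Organization.** Section 2 reviews related work, and Section 3 introduces the model and the effective dimension. Section 4 states the results, and Section 5 discusses them. Section 6 contains the main steps of the proof. The remaining arguments are in the appendices.

## 2 Related Work

**Global Convergence for Wide Networks.** Without noise, mean-field limits are known to be optimal provided that the dynamics converge (Chizat and Bach, 2018; Petit et al., 2026). Wei et al. (2019) obtain a polynomial training time at infinite width, for differentiable homogeneous neurons and a modified flow that keeps reinitializing neurons. Kernel analyses give polynomial guarantees for the training or prediction error (Daniely, 2017), but they do not reach the minimum of the weight-decay objective. Tsipory et al. (2026) analyze Langevin training of deep networks through a lower bound on the tangent kernel.

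**Rates for Langevin Dynamics.** Generic bounds are exponential in the number of parameters (Raginsky et al., 2017). For mean-field Langevin dynamics, Nitanda et al. (2022) and Chizat (2022) prove convergence to the entropy-regularized optimum under a uniform log-Sobolev inequality. Chen et al. (2022) and Suzuki et al. (2023) treat finitely many particles. These rates are exponentially small in the inverse temperature, which is usually taken proportional to the dimension when the entropy is to be negligible. Wang et al. (2024, Proposition 3.2) show that the hypotheses of this theory fail in the usual parametrization with both layers trained. The work closest to ours in spirit is that of Mousavi-Hosseini et al. (2024), who replace the dimension in the exponent by an effective dimension for multi-index targets. Section 5 gives a detailed comparison.

**Complexity of Training.** The convex program of Pilanci and Ergen (2020) finds an exact minimizer in time exponential in the rank of the data. For norm-constrained networks, there are specially designed algorithms that are polynomial in the dimension and exponential in the inverse accuracy (Zhang et al., 2017). Goel et al. (2021) prove lower bounds of this type for networks of prescribed width. Our lower bound allows any width. It is related to the hardness of selecting a single new neuron, observed by Bach (2017).

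## 3 Preliminaries

### 3.1 Two-Layer Networks and Noisy SGD

Let $P$ be a distribution of pairs $(x,y)$ with $x\in\mathbb R^d$ and $|x|\le1$. It may be the empirical distribution of $M$ samples. We write $|\cdot|$ for Euclidean norms, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(P)$. For $\theta=(a,w)\in\mathbb R^{1+d}$ and $\Theta=(\theta_i)_{i\le N}$, let
$$\sigma_\theta(x)=a(w\cdot x)_+,\qquad h_\Theta=\frac1N\sum_{i=1}^N\sigma_{\theta_i}.$$
Biases are covered by appending a constant coordinate to $x$ and rescaling.

The loss $\ell(\cdot,y)$ is convex and nonnegative, its derivative $\ell'$ is $1$-Lipschitz, and $\ell(0,y)\le1$. With $R(h)=\mathbb E\,\ell(h(x),y)$, the objective is
$$L(\Theta)=R(h_\Theta)+\frac{\lambda}{2N}|\Theta|^2 .$$
Let $L^*\le 1$ be its infimum over networks of all widths. The residual $r_h=-\ell'(h(x),y)$ satisfies
$$\|r_h\|^2\le2R(h),\qquad\|r_h-r_{h'}\|\le\|h-h'\|,\qquad 0\le R(h+k)-R(h)+\langle r_h,k\rangle\le\tfrac12\|k\|^2. \tag{1}$$

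Noisy SGD with step size $\eta$ and inverse temperature $\beta$ is the iteration
$$\theta_i^{k+1}=(1-\eta\lambda)\theta_i^k-\eta\,\ell'\big(h_{\Theta^k}(x_k),y_k\big)\nabla_\theta\sigma_{\theta_i^k}(x_k)+\sqrt{\frac{2\eta-\lambda\eta^2}{\beta}}\;g_i^k. \tag{2}$$
Here $(x_k,y_k)\sim P$ and $g_i^k\sim\mathcal N(0,I)$ are independent, and $\nabla_\theta\sigma_\theta(x)=((w\cdot x)_+,\,ax\mathbf 1_{w\cdot x>0})$. The term $\lambda\eta^2$ only reparametrizes the temperature.

### 3.2 Effective Dimension

Fix an accuracy $\varepsilon$, and let $\Sigma=\mathbb E\,xx^\top$. Define
$$\tau=\lambda^2\varepsilon,\qquad S=\begin{pmatrix}1&0\\0&\Sigma\end{pmatrix},\qquad \mathcal D=\log\det(I+S/\tau),\qquad A=S(S+\tau I)^{-1}.$$
We call $\mathcal D$ the *effective dimension*. It is the log-determinant known in Gaussian process theory as the information gain (Srinivas et al., 2010). Since $\operatorname{tr}\Sigma\le1$,
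$$\log(1+1/\tau)\le\mathcal D\le\min\big\{2/\tau,\ (1+\operatorname{rank}\Sigma)\log(1+1/\tau)\big\}. \tag{3}$$

The matrix $A$ is a *filter*. It keeps the directions in which the inputs have second moment above $\tau$ and suppresses the others. For $\tau\le1$,
$$\det(I-A)=e^{-\mathcal D},\qquad\operatorname{tr}A\le\mathcal D,\qquad S\preceq2A,\qquad S(I-A)=\tau A. \tag{4}$$
Matrices act on $\Theta$ neuron by neuron. With $|\theta|_S^2=\theta^\top S\theta$, the Lipschitz property of the ReLU gives
$$\|\sigma_\theta-\sigma_{\theta'}\|\le\big(|\theta|_S+|\theta'|_S\big)\,|\theta-\theta'|_S. \tag{5}$$

**Assumption 1.** The parameters satisfy $\lambda\in(0,1]$, $\varepsilon\in(0,\frac12]$, $N\ge1/\tau$, and $\beta=\Gamma/\varepsilon$ for some $\Gamma\ge\mathcal D$. The neurons are initialized independently from $\mathcal N(0,(\beta\lambda)^{-1}I)$.

By (3), the choice $\Gamma=2/\tau$ is always admissible and requires no knowledge of the data. Throughout, $C$ denotes absolute constants, and $\lesssim$ hides such constants. We often use that $\Gamma\ge1$, $1/\tau\le e^\Gamma$ and $\beta\le e^{2\Gamma}$.

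## 4 Main Results

### 4.1 Dimension-Free Global Convergence

**Theorem 2 (SGD Learns a Nearly Optimal Predictor).** *Under Assumption 1, let $T\ge e^{C\Gamma}$, $\eta\le(NT)^{-C}$ and $K=\lceil T/\eta\rceil$. With probability at least $1-C\varepsilon$, the iterate $\Theta=\Theta^K$ satisfies*
$$L(A\Theta)\le L^*+C\varepsilon\qquad\text{and}\qquad\|h_\Theta-h_{A\Theta}\|\le C\varepsilon .$$

The filter appears only in the analysis, and the algorithm never computes it. Neither $d$ nor $M$ enters the theorem, and the required training time $T$ does not depend on the width.

For the square loss $\frac12(t-y)^2$, the conclusion can be stated without the filter. Averaging two networks gives $\|h_\Theta-h_{\Theta'}\|^2\le4(L(\Theta)+L(\Theta')-2L^*)$. Hence there is a unique optimal predictor $h^*\in L^2(P)$, and Theorem 2 gives $\|h_{\Theta^K}-h^*\|^2\le C\varepsilon$.

The weights $\Theta^K$ still contain thermal noise in directions that the data barely see. Weight decay removes this noise once the temperature is lowered.

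**Theorem 3 (SGD Finds a Global Minimizer).** *In the setting of Theorem 2, suppose that $\eta\le(dNT)^{-C}$. After step $K$, run $\lceil2\log(d/\varepsilon)/(\lambda\eta)\rceil$ further steps at inverse temperature $\beta'=\beta d^2/\tau^3$. With probability at least $1-C\varepsilon$, the last iterate satisfies*
$$L(\Theta)\le L^*+C\varepsilon .$$

Take $N=\lceil1/\tau\rceil$ and $\Gamma=\mathcal D$, and rescale $\varepsilon$ by a constant. Then noisy SGD finds an $\varepsilon$-minimizer in
$$d^{O(1)}e^{O(\mathcal D)}\le d^{O(1)}\exp\Big(O\Big(\frac1{\lambda^2\varepsilon}\Big)\Big) \tag{6}$$
arithmetic operations. If the inputs have bounded rank, this is polynomial in $d$, $1/\lambda$ and $1/\varepsilon$. If the eigenvalues of $\Sigma$ decay like $k^{-\alpha}$ with $\alpha>1$, the exponent is $O_\alpha((\lambda^2\varepsilon)^{-1/\alpha})$.

### 4.2 Optimality of the Exponent

We use the randomized form of the gap exponential time hypothesis, or Gap-ETH (Dinur, 2016; Manurangsi and Raghavendra, 2017). It concerns 3-CNF formulas with $n$ variables and $O(n)$ clauses. It asserts that, for some $c>0$, time $2^{o(n)}$ does not suffice to distinguish satisfiable formulas from those in which every assignment violates a fraction $c$ of the clauses.

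**Theorem 4 (No Algorithm Has a Smaller Exponent).** *Assume Gap-ETH. No randomized algorithm finds a network of any width with $L\le L^*+\varepsilon$, with probability $2/3$, in time*
$$\mathrm{poly}(d,M)\exp\Big(o\Big(\frac1{\lambda^2\varepsilon}\Big)\Big).$$
*This holds for the square loss with all labels equal to $1$. It remains true if $\lambda$ is fixed at any rational value in $(0,\frac14]$, or if $\varepsilon$ is fixed at any sufficiently small value.*

Thus the worst-case exponent in (6) is optimal up to a constant factor.

### 4.3 Width Collapse in Finite Time

**Corollary 5 (Alignment of the Iterates).** *Let $P$ have finite support. There are a finite set $\mathcal C$ of unit vectors and a constant $C_{P,\lambda}$, both depending only on $P$, $\lambda$ and the loss, such that on the event of Theorem 3,*
$$\frac1N\sum_{i=1}^N\operatorname{dist}\big(w_i,\ \{0\}\cup\mathbb R_+\mathcal C\big)^2\le C_{P,\lambda}\,\varepsilon .$$
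*Each closed sector of the arrangement $\{w\cdot x_j=0\}_j$ contains at most two elements of $\mathcal C$.*

## 5 Discussion of the Main Results

**Generalization.** The final network satisfies $N^{-1}\sum_i|a_i||w_i|\lesssim1/\lambda$. Such networks have Rademacher complexity $O(1/(\lambda\sqrt M))$ (Bach, 2017). For a Lipschitz loss, $M\gtrsim(\lambda\varepsilon)^{-2}$ independent samples therefore suffice to transfer Theorem 3 to the population objective with probability $0.99-C\varepsilon$.

**The Role of Temperature.** Noise contributes about $d/\beta$ to the penalty, which suggests taking $\beta\gtrsim d/\varepsilon$. We run the search at a much higher temperature, where $L(\Theta^k)$ may be of order $d$. What decreases is an objective in which only the filtered weights are penalized. Noise contributes at most about $\mathcal D/\beta\le\varepsilon$ to that objective.

**The Role of Homogeneity.** A typical neuron has energy of order $\beta=\Gamma/\varepsilon$, in units of the temperature. Barriers of this height would cost time $e^{\Gamma/\varepsilon}$. A homogeneous neuron can instead shrink toward the origin and grow again in a better direction. Such paths are familiar from landscape analyses (Haeffele and Vidal, 2017; Venturi et al., 2019). Shrinking all $d$ coordinates has an entropy cost proportional to $d$. Our main observation is that it suffices to shrink the filtered part, which has entropy cost $\mathcal D$.

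**Comparison with Liang et al. (2026).** Their theorems concern accumulation points of stationary measures for approximate ReLU neurons, and their alignment result assumes Wasserstein convergence. Corollary 5 concerns the iterates (2) and needs no such assumption. The set $\mathcal C$ is defined by the same condition as their limiting cluster set, with the optimal residual in place of their limiting residual. They give a finer count of this set and describe its combinatorial structure, which we do not revisit.

**Comparison with Mousavi-Hosseini et al. (2024) and Wang et al. (2024).** The former assume a multi-index target, a smoothed and truncated activation, and a frozen output layer. They bound the excess risk using $\tilde O(d\,e^{\tilde O(d_{\rm eff})})$ neurons and steps, where $d_{\rm eff}$ depends on the target. The idea of choosing the temperature according to an effective dimension appears there. We use it to minimize the objective without entropy, for unbounded neurons and with no assumption on the target. Wang et al. (2024) do minimize a norm-regularized objective, but they use a bilevel algorithm at infinite width, and their time bound is exponential in $d$.

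## 6 Proof of the Main Results

We first analyze the continuous-time dynamics. Section 6.1 introduces the filtered objective. Section 6.2 shows that a single neuron can reach any sufficiently profitable direction across a barrier of height $O(\Gamma)$. Sections 6.3 and 6.4 turn this into a functional inequality and a convergence rate. Section 6.5 treats cooling and discretization. Assumption 1 is in force throughout.

### 6.1 The Filtered Objective

Define
$$m=\frac\lambda N\sum_i\theta_i^\top A\theta_i,\qquad q=\frac\lambda N\sum_i\theta_i^\top A(I-A)\theta_i,\qquad L_A(\Theta)=R(h_\Theta)+\frac m2 .$$

**Lemma 6.** *If $L_A(\Theta)-L^*\lesssim\varepsilon$, then $q$, $L(A\Theta)-L^*$ and $\|h_\Theta-h_{A\Theta}\|$ are all $\lesssim\varepsilon$.*

*Proof.* The hypothesis gives $R\lesssim1$ and $q\le m\lesssim1$. By (4),
$$|\Theta|_S^2\le2Nm/\lambda,\qquad|(I-A)\Theta|_S^2=N\tau q/\lambda .$$
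Hence (5) yields $\|h_\Theta-h_{A\Theta}\|\lesssim\sqrt{\varepsilon q}$. Since $\lambda|A\Theta|^2/N=m-q$, we obtain from (1) that
$$L^*\le L(A\Theta)\le L_A(\Theta)-\frac q2+C\sqrt{\varepsilon q}\le L_A(\Theta)-\frac q4+C\varepsilon .$$
All three claims follow. ∎

The continuous-time version of (2) is
$$d\Theta_t=-N\nabla L(\Theta_t)\,dt+\sqrt{2/\beta}\,dB_t. \tag{7}$$
Its drift is locally bounded, so it has a unique weak solution, which does not explode by Lemma 12 in Appendix B. Put $b=\beta N$, $z=\sqrt{\beta\lambda}\,\Theta$ and $s=\lambda t$. Then $dz=-\nabla H\,ds+\sqrt2\,dB_s$, where
$$H(z)=bR(h)+\tfrac12|z|^2,\qquad h=\frac1{\lambda b}\sum_i\sigma_{z_i},\qquad bm=\sum_iz_i^\top Az_i .$$
Let $\gamma$ be the standard Gaussian measure. The measure $\pi=e^{-bR}\gamma$ is reversible and has mass at most one. By (4),
$$\int e^{bL_A}\,d\pi=\det(I-A)^{-N/2}\le e^{\varepsilon b/2}. \tag{8}$$

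### 6.2 Moving One Neuron

For a predictor $h$, let
$$G(h)=\lambda^{-1}\max_{|u|=1}\big|\langle r_h,(u\cdot x)_+\rangle\big| .$$
A small new neuron can decrease the objective exactly when $G(h)>1$. In the next lemma, $z\in\mathbb R^{1+d}$ denotes one neuron, and $h$ is the contribution of all the others. We call $z$ *light* if $z^\top Az\le40\beta$. The proof uses the method of paths (Holley et al., 1989).

**Lemma 7 (Low Barriers).** *There is an absolute constant $C_*$ with the following property. Suppose that $\|r_h\|\le45$ and $G(h)\ge1+C_*\varepsilon$, and let $U(z)=bR(h+\sigma_z/(\lambda b))+\frac12|z|^2$. Then every $\psi\in H^1_{\rm loc}$ satisfies*
$$\int_{\rm light}\psi^2e^{-U}\le4e^{-\Gamma}\int\psi^2e^{-U}+e^{C\Gamma}\int|\nabla\psi|^2e^{-U}.$$

*Proof.* Write $G=G(h)$ and $g(z)=\lambda^{-1}\langle r_h,\sigma_z\rangle$. The function $g$ is positively $2$-homogeneous. All points considered below satisfy $|\cdot|_S^2\lesssim\beta$. For such points, (1), (5) and $\beta/(\lambda^2N)\le\Gamma$ give
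$$U(z)=bR(h)+\tfrac12|z|^2-g(z)+O(\Gamma),\qquad|g(z)-g(z')|\lesssim\lambda^{-1}\sqrt\beta\,|z-z'|_S. \tag{9}$$

For a light $z$, set
$$\xi=(I-A)z,\qquad Q=z^\top A(I-A)z,\qquad W=\tfrac12z^\top Az-g(z).$$
By (4), $\lambda^{-1}\sqrt\beta\,|\xi|_S=\sqrt{\Gamma Q}$. We rescale only the filtered part of $z$:
$$z_t=\xi+tAz=tz+(1-t)\xi,\qquad t\in[0,2].$$
Then $g(z_t)=t^2g(z)+O(|t-1|\sqrt{\Gamma Q})$, and a direct expansion gives
$$|z_t|^2-|z|^2=(t^2-1)\,z^\top Az-(t-1)^2Q .$$
Half of the last term absorbs the error in $g$. Thus, for an absolute constant $C_1$,
$$U(z_t)-U(z)\le(t^2-1)W-\tfrac14(t-1)^2Q+C_1\Gamma. \tag{10}$$

*Case 1: $W\le-(C_1+1)\Gamma$.* We follow $z_t$ from $t=1$ to $t=2$. By (10), the energy rises by at most $C_1\Gamma$ and ends at least $2\Gamma$ below $U(z)$.

*Case 2: $W>-(C_1+1)\Gamma$.* We follow $z_t$ from $t=1$ to $t=0$. The energy rises by at most $(2C_1+1)\Gamma$, and
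$$U(\xi)-U(z)\le-Q/4+(2C_1+1)\Gamma .$$
We then follow $\xi+tv$ for $t\in[0,1]$, where $v$ maximizes $g$ on the sphere $|v|^2=2\beta$. The vector $v$ does not depend on $z$. We have $g(v')\le G|v'|^2/2$ for all $v'$, with equality at $v$. Taking $v'=v+t\xi$, letting $t\to0^\pm$, and using (9), we find $|v\cdot\xi|\le G|v\cdot\xi|\lesssim\sqrt{\Gamma Q}$. By (9), also
$$|g(\xi)|+|g(\xi+tv)-t^2\beta G|\lesssim\sqrt{\Gamma Q}.$$
These errors are absorbed by $-Q/4$, so for an absolute constant $C_2\ge2C_1+1$,
$$U(\xi+tv)-U(z)\le C_2\Gamma-t^2\beta(G-1).$$
With $C_*=C_2+2$, the path again ends at least $2\Gamma$ below $U(z)$.

Let $E$ be the set of light points in one of the two cases. We have constructed affine maps $T_u$, $u\in[0,1]$, with $T_0=\mathrm{id}$ and $\det T_u\ge\det(I-A)\ge e^{-\Gamma}$, such that on $E$,
$$|\partial_uT_uz|\lesssim\sqrt\beta,\qquad U(T_uz)\le U(z)+C_2\Gamma,\qquad U(T_1z)\le U(z)-2\Gamma .$$
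It suffices to treat smooth $\psi$, for which
$$\psi(z)^2\le2\psi(T_1z)^2+C\beta\int_0^1|\nabla\psi(T_uz)|^2\,du .$$
Integrating against $e^{-U}$ over $E$ and changing variables gives
$$\int_E\psi^2e^{-U}\le2e^{-\Gamma}\int\psi^2e^{-U}+C\beta e^{(C_2+1)\Gamma}\int|\nabla\psi|^2e^{-U}.$$
Adding the two cases proves the lemma. ∎

### 6.3 A Defective Log-Sobolev Inequality

For a probability measure $\mu=p\,\pi$, define the free energy and the Fisher information by
$$\mathcal F(\mu)=\int p\log p\,d\pi=b\,\mathbb E_\mu R+\mathrm{KL}(\mu\,|\,\gamma),\qquad\mathcal I(\mu)=4\int|\nabla\sqrt p|^2\,d\pi .$$

**Proposition 8.** *If $p\le e^{8b}$, then $\mathcal F(\mu)\le b(L^*+C\varepsilon)+e^{C\Gamma}\mathcal I(\mu)$.*

The proof is in Appendix A. When $\mathcal I$ is small, an anisotropic Gaussian log-Sobolev inequality bounds $\mathcal F/b$ by $\mathbb EL_A+C\varepsilon$. Convexity and integration by parts bound $\mathbb EL_A-L^*$ by $\mathbb E(G-1)_++C\varepsilon$. Lemma 7 then controls the last expectation.

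### 6.4 Convergence at Constant Temperature

**Proposition 9.** *The event $E_0=\{\|h_{\Theta_0}\|\le1\}$ has probability at least $1-\varepsilon$. Conditionally on $E_0$, the law of $z$ has density at most $e^{4b}$ with respect to $\pi$ at all times. Moreover, for each $t\ge e^{C\Gamma}$,*
$$\mathbb P\big(L_A(\Theta_t)>L^*+C\varepsilon\mid E_0\big)\le e^{-N\Gamma}\le\varepsilon .$$

*Proof.* Initially $z\sim\gamma$, and the neurons are independent and centered. Hence $\mathbb E\|h\|^2\le N/(\lambda b)^2\le\varepsilon$. On $E_0$ we have $R\le3$, so the conditional initial density satisfies $p_0\le2e^{3b}\le e^{4b}$.

The process is the $\pi$-symmetric diffusion with Dirichlet form $\int|\nabla\psi|^2d\pi$ (Fukushima et al., 2011, Section 6.3). Its densities $p_s$ therefore satisfy
$$p_s\le e^{4b},\qquad\frac d{ds}\int p_s^2\,d\pi=-2\int|\nabla p_s|^2\,d\pi .$$
Let $\Psi(s)=\log\int p_s^2\,d\pi\in[0,4b]$, and let $\mu=e^{-\Psi}p_s^2\,\pi$. This probability measure has density at most $e^{8b}$, and $\mathcal I(\mu)=-2\Psi'$. Jensen's inequality gives $\mathbb E_\mu\log p_s\ge-\log\mathbb E_\mu p_s^{-1}=\Psi$, so $\mathcal F(\mu)\ge\Psi$. Proposition 8 now yields
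$$\Psi-b(L^*+C\varepsilon)\le-2e^{C\Gamma}\Psi' .$$
After enlarging the constants, $\Psi\le b(L^*+C\varepsilon)$ for all $t=s/\lambda\ge e^{C\Gamma}$. By Cauchy–Schwarz and (8),
$$\int e^{bL_A/2}p_s\,d\pi\le e^{b(L^*+C\varepsilon)/2}.$$
Markov's inequality and $\varepsilon b=N\Gamma$ finish the proof. ∎

### 6.5 Cooling and Discretization

After the temperature is lowered, we regard the unfiltered part of the weights as a decaying external perturbation. The work that it does on the network is $O(\varepsilon)$.

**Proposition 10 (Cooling).** *Run (7) for a time $t_0\ge e^{C\Gamma}$, and then for a time $t_1\ge2\lambda^{-1}\log(d/\varepsilon)$ with $\beta$ replaced by $\beta'$. With probability at least $1-C\varepsilon$, the final state satisfies $L\le L^*+C\varepsilon$.*

To pass to SGD, define $\eta'$ by $e^{-\lambda\eta'}=1-\lambda\eta$. For $\eta\le\frac12$ we have $\eta\le\eta'\le2\eta$.

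**Proposition 11 (Discretization).** *Suppose that (2) and (7) use the same schedule of inverse temperatures, with values in $[1,\bar\beta]$. Let $\Pi=N\bar\beta(1+T)/\tau$. If $\eta\le\Pi^{-C}$, then the laws of $(\Theta^k)_{k\eta'\le T}$ and $(\Theta_{k\eta'})_{k\eta'\le T}$ are within $C\varepsilon$ in total variation.*

These two propositions are proved in Appendices B and C. Theorem 2 follows from Proposition 9, Lemma 6 and Proposition 11, since in that case $\Pi\le(NT)^C$. Theorem 3 follows from Propositions 10 and 11, with $\Pi\le(dNT)^C$.

## 7 Conclusion

Noisy SGD with weight decay is an approximation scheme for training two-layer ReLU networks on arbitrary bounded data. Its cost is governed by a log-determinant of the input second moments, and under Gap-ETH its worst-case exponent cannot be improved. In particular, the sparse solutions studied through mean-field limits are approached by finite ReLU networks in a bounded number of steps.

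**Limitations.** The analysis uses injected noise, a Gaussian initialization and a very small step size. For isotropic inputs, the zero network is optimal unless $\lambda\lesssim d^{-1/2}$, and in that range our bound is exponential in $d$. The lower bound is conditional and concerns the worst case. It does not show that $\mathcal D$ is the right exponent for each data set. The constant in Corollary 5 is not uniform over data sets.

**Future work.** It would be interesting to know whether sampling noise alone can replace the injected noise, and whether the results extend to deeper networks. There, a path through the origin no longer scales the prediction and the penalty in the same way.

## Appendix

Appendices A, B and C prove Propositions 8, 10 and 11. Appendix D proves Theorem 4, and Appendix E proves Corollary 5.

### A Proof of Proposition 8

We may assume that $\mathcal I=\mathcal I(\mu)$ is finite. Since $\mu\le e^{8b}\gamma$, all the integrations by parts below are justified. Write $\mathbb E$ for expectation under $\mu$, and set $\Phi=bR$ and $r=r_h$.

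**Step 1: moments and gradients.** By (8), $\mathbb Ee^{bL_A}\le e^{9b}$. Since $b\ge1/\tau$,
$$\mathbb EL_A^2\lesssim1,\qquad\mathbb E[L_A;\,L_A>10]\lesssim\tau. \tag{11}$$
By (1), (4) and (5), for almost every $z$ and every $v$,
$$|v\cdot\nabla\Phi|\le2\lambda^{-1}\|r\|\,|z|_S|v|_S\lesssim\lambda^{-1}\sqrt b\,L_A\,|v|_S .$$
Using $S(I-A)=\tau A$, we obtain
$$|(I-A)^{1/2}\nabla\Phi|\lesssim\sqrt{\varepsilon b}\,L_A,\qquad|(I-A)z\cdot\nabla\Phi|\lesssim b\sqrt{\varepsilon q}\,L_A. \tag{12}$$

**Step 2: entropy.** Let $v=\nabla\log(d\mu/d\gamma)=\nabla\log p-\nabla\Phi$. For a symmetric matrix $B$ acting on each neuron, Gaussian integration by parts gives
$$\mathbb E[Bz\cdot v]=\mathbb E[z\cdot Bz]-N\operatorname{tr}B. \tag{13}$$
Let $\gamma'=\mathcal N(0,I-A)^{\otimes N}$ and $A'=A(I-A)^{-1}$. Then
$$\mathrm{KL}(\mu\,|\,\gamma)=\mathrm{KL}(\mu\,|\,\gamma')-\tfrac12\mathbb E[z\cdot A'z]+\tfrac12N\mathcal D .$$
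The Gaussian log-Sobolev inequality (Gross, 1975), applied to $\gamma'$, states that
$$\mathrm{KL}(\mu\,|\,\gamma')\le\tfrac12\mathbb E\big|(I-A)^{1/2}(v+A'z)\big|^2 .$$
We expand the square and use (13) with $B=A$, together with $A'-AA'=A$. This gives
$$\mathrm{KL}(\mu\,|\,\gamma)\le\tfrac12\mathbb E[z\cdot Az]+\tfrac12\mathbb E|(I-A)^{1/2}v|^2+\tfrac12N\mathcal D .$$
By (11) and (12), $\mathbb E|(I-A)^{1/2}v|^2\lesssim\varepsilon b+\mathcal I$. Since $N\mathcal D\le\varepsilon b$,
$$\mathcal F(\mu)\le b\,\mathbb EL_A+C(\varepsilon b+\mathcal I). \tag{14}$$

**Step 3: balance.** Take $B=A(I-A)$ in (13). Since $|A(I-A)^{1/2}z|^2\le bq$,
$$b\,\mathbb Eq\le\varepsilon b+C\sqrt{b\,\mathbb Eq}\,\sqrt{\varepsilon b+\mathcal I}.$$
Thus $\mathbb Eq\lesssim\varepsilon+\mathcal I/b$. Next take $B=A$. Homogeneity gives $z\cdot\nabla\Phi=-2b\langle r,h\rangle$, so
$$b\,\mathbb E\big[m-2\langle r,h\rangle\big]=N\operatorname{tr}A+\mathbb E[(I-A)z\cdot\nabla\Phi]+\mathbb E[Az\cdot\nabla\log p].$$
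By (11), (12) and $|Az|^2\le bm$,
$$\mathbb E\big[m-2\langle r,h\rangle\big]\lesssim\varepsilon+\sqrt{\varepsilon\,\mathbb Eq}+\sqrt{\mathcal I/b}\lesssim\varepsilon+\frac{\mathcal I}{\varepsilon b}. \tag{15}$$

**Step 4: convexity.** Consider a network $h'$ of any width with objective at most $1$, and let $\omega\le1$ be its penalty. Then $\langle r,h'\rangle\le G(h)\,\omega$. By (1),
$$R(h')+\omega\ge R(h)+\langle r,h\rangle-(G(h)-1)_+ .$$
Taking the infimum over $h'$ yields
$$L_A-L^*\le\tfrac12\big(m-2\langle r,h\rangle\big)+(G(h)-1)_+. \tag{16}$$

**Step 5: escape.** Let $\mathcal B=\{L_A\le10,\ G(h)\ge1+(C_*+80)\varepsilon\}$. On $\mathcal B$ we have $m\le20$, so at least half of the neurons are light. Removing a light neuron $i$ produces a predictor $h_{-i}$ with
$$\|h-h_{-i}\|\le\frac{80\beta}{\lambda b}\le80\lambda\varepsilon .$$
Hence $\|r_{h_{-i}}\|\le45$ and $G(h_{-i})\ge1+C_*\varepsilon$.

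Let $\mathcal B_i$ be the event that these two inequalities hold and neuron $i$ is light. The inequalities do not involve $z_i$. We may therefore apply Lemma 7 to $\sqrt p$ as a function of $z_i$, and integrate over the other neurons:
$$\mu(\mathcal B_i)\le4e^{-\Gamma}+e^{C\Gamma}\int|\nabla_i\sqrt p|^2\,d\pi .$$
It follows that
$$\mu(\mathcal B)\le\frac2N\sum_i\mu(\mathcal B_i)\le8\tau+e^{C\Gamma}\mathcal I/N .$$
Since $G(h)\le\sqrt{2L_A}/\lambda$, (11) now gives
$$\mathbb E(G(h)-1)_+\lesssim\varepsilon+\lambda^{-1}\big(\tau+e^{C\Gamma}\mathcal I/N\big)\lesssim\varepsilon+e^{C\Gamma}\mathcal I/b .$$
Together with (14)–(16), this proves the proposition. ∎

### B Proof of Proposition 10

We begin with two lemmas. Let
$$\Upsilon(\Theta)=1+\sum_i\big(|a_i|+\|w_i\cdot x\|_{L^{12}(P)}\big).$$

**Lemma 12.** *For any schedule of inverse temperatures that are at least $1$, the solution of (7) does not explode. With the initialization of Assumption 1, it satisfies $\lambda\mathbb E|\Theta_t|^2/N\le d+3$. Moreover, $\sup_{t\le T}\Upsilon(\Theta_t)\le(N(1+T)/\tau)^C$ with probability at least $1-\varepsilon$.*

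*Proof.* By (1), $\langle r_h,h\rangle\le1-R(h)$. Itô's formula then shows that the nonnegative process
$$Z_t=\frac1N\sum_ia_i(t)^2+2\int_0^tR\,ds$$
has drift at most $4$. Thus $\mathbb P(\sup_{t\le T}Z_t>u)\le(\mathbb EZ_0+4T)/u$, where the supremum is taken before any explosion.

The vector $w_i(t)$ is the sum of an Ornstein–Uhlenbeck process $o_i(t)$ and a term of norm at most
$$\int_0^t|a_i|\,\|r_h\|\,ds\le\sqrt{NT}\sup_{s\le T}Z_s .$$
This rules out explosion. For each $|x|\le1$, we have $\mathbb E\sup_{t\le T}|o_i(t)\cdot x|^{12}\lesssim(\lambda^{-1}+T)^6$. Fubini's theorem and Markov's inequality give the bound on $\Upsilon$.

Finally, the drift of $X_t=\lambda|\Theta_t|^2/N$ is at most $2\lambda(d+3-X_t)$, and $\mathbb EX_0\le d+1$. ∎

The next lemma is a form of the fluctuation theorem of Jarzynski (1997) and Seifert (2005).

**Lemma 13.** *Let $W_t(y)$ be locally Lipschitz in $(t,y)\in\mathbb R\times\mathbb R^n$. Suppose that $dY=-\nabla W_t(Y)\,dt+\sqrt2\,dB$ does not explode, and set*
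$$\mathcal Q=W_T(Y_T)-W_0(Y_0)-\int_0^T\partial_tW_t(Y_t)\,dt .$$
*Then $\int\mathbb E_y[e^{\mathcal Q}\rho(Y_T)]\,dy\le1$ for every probability density $\rho$.*

*Proof.* Let $\mathbb W$ be the law of $\sqrt2B$ started from Lebesgue measure. It is invariant under time reversal. By Girsanov's theorem, the quantity to be bounded is $\int De^{\mathcal Q}\rho(Y_T)\,d\mathbb W$, where
$$D=\exp\Big(-\frac12\int_0^T\nabla W\cdot dY-\frac14\int_0^T|\nabla W|^2dt\Big).$$
If $W$ is smooth, Itô's formula shows that $De^{\mathcal Q}$ is the same exponential for the reversed path and the potential $W_{T-t}$. This exponential is a supermartingale, so the integral is at most $1$.

In general we mollify $W$. Its derivatives converge almost everywhere and locally boundedly, so $D$ and $\mathcal Q$ converge in probability for each starting point. Fatou's lemma gives the claim. ∎

*Proof of Proposition 10.* We condition on $E_0$ and restart the clock at $t_0$. Write $[\Theta]^2=\lambda|\Theta|^2/N$ and $n=N(d+1)$. By Proposition 9 and Lemma 12, the event
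$$\mathcal G=\big\{L_A(\Theta_0)\le L^*+C\varepsilon,\ [\Theta_0]^2\le d/\varepsilon\big\}$$
has probability at least $1-C\varepsilon$.

Fix a $\tau$-net $\mathcal N$ of the ball $\{[\Xi]^2\le d/\varepsilon\}$ in the norm $[\cdot]$, with $|\mathcal N|\le(3d/\tau^2)^n$. On $\mathcal G$, let $\Xi\in\mathcal N$ be closest to $(I-A)\Theta_0$, and define
$$Y_t=\Theta_t-e^{-\lambda t}\Xi,\qquad J_t(Y)=R\big(h_{Y+e^{-\lambda t}\Xi}\big)+\tfrac12[Y]^2 .$$
Then $dY=-N\nabla J_t(Y)\,dt+\sqrt{2/\beta'}\,dB$. Since $[Y_0]\le\sqrt m+\tau$, we have $J_0(Y_0)\le L^*+C\varepsilon$.

*Work.* Lemma 6 gives $|\Xi|_S^2/N\le2\tau(q+\tau)/\lambda\lesssim\lambda\varepsilon^2$. Consequently $|\Theta_t|_S^2/N\lesssim(1+J_t(Y_t))/\lambda$. By (1) and (5), for almost every $t$,
$$|\partial_tJ_t(Y_t)|\le2\lambda e^{-\lambda t}\|r_h\|\,\frac{|\Theta_t|_S|\Xi|_S}{N}\lesssim\varepsilon\lambda e^{-\lambda t}\big(1+J_t(Y_t)\big). \tag{17}$$

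*Heat.* Let $\mathcal Q_t=J_t(Y_t)-J_0(Y_0)-\int_0^t\partial_sJ_s(Y_s)\,ds$. By Proposition 9, $\Theta_0$ has Lebesgue density at most $e^{4b}\beta^{n/2}$. For each fixed $\Xi\in\mathcal N$, we rescale time and apply Lemma 13 to $W=\beta'NJ$, with $\rho$ the standard Gaussian density. Summing over the net gives
$$\mathbb E\big[e^{\beta'N\mathcal Q_t}\rho(Y_t);\,\mathcal G\big]\le e^{4b}\beta^{n/2}|\mathcal N| .$$
We have $-\log\rho(y)\le n+|y|^2$, and Lemma 12 gives $\mathbb E[|Y_t|^2;\mathcal G]\lesssim Nd/\lambda$. Jensen's inequality for $\log(1+\cdot)$ therefore yields
$$\mathbb E[(\mathcal Q_t)_+;\,\mathcal G]\lesssim\frac{\beta+d\log(\beta d/\tau)+d/\lambda}{\beta'}\lesssim\varepsilon^2 .$$

*Conclusion.* By (17) and Grönwall's inequality, on $\mathcal G$,
$$J_{t_1}(Y_{t_1})\le L^*+C\varepsilon+(\mathcal Q_{t_1})_++C\int_0^{t_1}\lambda e^{-\lambda t}(\mathcal Q_t)_+\,dt .$$
The sum of the last two terms exceeds $\varepsilon$ with probability $O(\varepsilon)$. Finally, $[\Theta_{t_1}-Y_{t_1}]\le e^{-\lambda t_1}\sqrt{d/\varepsilon}\le\varepsilon$. Outside the exceptional events, this gives $L(\Theta_{t_1})\le J_{t_1}(Y_{t_1})+C\varepsilon\le L^*+C\varepsilon$. ∎

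### C Proof of Proposition 11

We combine a Girsanov comparison, as in Raginsky et al. (2017), with a second-order treatment of the sampling noise, as in Das et al. (2023). The additional points are the discontinuous drift and the absence of $d$.

Let $V(\Theta;x,y)$ be the vector of sample gradients in (2), and let $\bar V(\Theta)$ be its mean. Let $\rho=\Pi^C$ be the bound from Lemma 12. On the set $\{\Upsilon\le\rho\}$, the inequality $|\ell'(t,y)|\le|t|+2$ and Hölder's inequality give $\|V\|_{L^4(P)}\le\Pi^C$. On the same set, (1) and (5) give
$$|\bar V(\Theta)-\bar V(\Theta')|^2\le\Pi^C\Big(|\Theta-\Theta'|_S^2+\sum_iP\big(\mathbf 1_{w_i\cdot x>0}\ne\mathbf 1_{w_i'\cdot x>0}\big)\Big). \tag{18}$$

**Step 1: full-batch iteration.** Let $t_-$ be the last multiple of $\eta'$ not exceeding $t$. By the definition of $\eta'$, iteration (2) with $\bar V$ in place of $V$ samples exactly the process
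$$d\Theta_t=-\big(\bar V(\Theta_{t_-})+\lambda\Theta_t\big)dt+\sqrt{2/\beta_t}\,dB_t .$$
Let $\vartheta$ be the minimum of $T$ and the exit time from $\{\Upsilon\le\rho\}$. Up to time $\vartheta$, the relative entropy of (7) with respect to this process is at most
$$\frac{\bar\beta}4\,\mathbb E\int_0^\vartheta|\bar V(\Theta_t)-\bar V(\Theta_{t_-})|^2dt, \tag{19}$$
where the expectation is under (7).

Fix a unit vector $e$, and let $X_t=w_i(t)\cdot e$. Before $\vartheta$, its drift is at most $\Pi^C+|X_t|$ in absolute value, and $\mathbb E\sup_{t\le\vartheta}X_t^2\le\Pi^C$. Hence
$$\mathbb E\big[|X_t-X_{t_-}|^2;\ t<\vartheta\big]\le\Pi^C\eta ,$$
and the same holds for $a_i$. Itô's formula for a function with $f''=\mathbf 1_{[-u,u]}$ and $|f'|\le u$ gives
$$\mathbb E\int_0^\vartheta\mathbf 1_{|X_t|\le u}\,dt\le\Pi^Cu .$$
A change of activation between $t_-$ and $t$ requires $|X_t|\le u$ or $|X_t-X_{t_-}|>u$. We take $u=\eta^{1/3}$ and $e=x/|x|$, and average over $x\ne0$. By (18), the quantity (19) is at most $\Pi^C\eta^{1/3}$. Pinsker's inequality and Lemma 12 show that the full-batch iterates are within $C\varepsilon$ of the samples of (7).

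**Step 2: sampling noise.** Consider a state with $\Upsilon\le\rho$. After an affine change of variables, one stochastic step and one full-batch step have the laws of $U+g$ and $g$, respectively. Here $g$ is standard Gaussian, $U$ is independent of $g$, $\mathbb EU=0$, and $\kappa:=\mathbb E|U|^4\le\Pi^C\eta^2\le1$.

Replacing $U$ by $U'=U\mathbf 1_{|U|\le1}$ costs at most $\kappa$ in total variation, and $|\mathbb EU'|\le\kappa$. With $U''$ an independent copy of $U'$,
$$\mathrm{KL}(U'+g\,|\,g)\le\chi^2(U'+g\,|\,g)=\mathbb Ee^{U'\cdot U''}-1\le|\mathbb EU'|^2+\mathbb E(U'\cdot U'')^2\le2\kappa .$$
We stop both chains when $\Upsilon>\rho$ and sum over at most $T/\eta$ steps. The chain rule and Pinsker's inequality bound the distance between the stopped chains by $\Pi^C\sqrt\eta$. By Step 1, the full-batch chain is stopped with probability $O(\varepsilon)$. ∎

### D Proof of Theorem 4

The reductions of Papadimitriou and Yannakakis (1991) from Max-3SAT to Max-Cut have linear size and preserve gaps. Under Gap-ETH there is therefore a constant $c_0>0$ with the following property. The maximum fraction $\mathrm{mc}$ of edges in a cut of a graph with $n/2$ edges cannot be estimated within $c_0$ in time $2^{o(n)}$.

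**Step 1: one neuron encodes a cut.** Index the coordinates of $\mathbb R^n$ by half-edges. For a non-isolated vertex $i$, let $x_i$ be the average of the basis vectors of its half-edges. Fix a small rational $\alpha\le\frac12$. To sample from a distribution $P_1$, draw a uniform oriented edge $(i,j)$ and a uniform sign. Return $\pm x_i$ with probability $1-\alpha$, and $\pm(x_i-x_j)/2$ otherwise. With $t_i=v\cdot x_i$,
$$k(v):=\mathbb E_{P_1}(v\cdot x)_+=\frac{1-\alpha}2\,\mathbb E|t_i|+\frac\alpha4\,\mathbb E|t_i-t_j| .$$
A maximum cut gives a vector $v^*\in\{\pm1\}^n$ with
$$k(v^*)=k_0:=\frac{1-\alpha+\alpha\,\mathrm{mc}}2\in\Big[\frac14,\frac12\Big].$$

Conversely, let $|v|^2=n$, so that $\mathbb Et_i^2\le1$. Put $\zeta^2=\mathbb E(|t_i|-1)^2$. Then $\mathbb E|t_i|\le1-\zeta^2/2$. Rounding each $t_i$ to its sign gives $\mathbb E|t_i-t_j|\le2\,\mathrm{mc}+2\zeta$. Maximizing over $\zeta$, we obtain $k(v)\le k_1:=k_0+\alpha^2/2$.

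**Step 2: the optimal value.** Add a coordinate $e_0$, and let the inputs have distribution $\frac12\delta_{4\lambda e_0}+\frac12P_1$. All labels equal $1$. With repetitions, this is a data set of size $O(n)$ in dimension $n+1$. Suppose that $\delta:=1/(\lambda^2n)\le1$.

For a lower bound, let $r=1$ on the support of $P_1$, and let $r=r_0:=\frac12\sqrt{1-\delta k_1^2/4}$ at $4\lambda e_0$. For every unit vector $u=(u_0,v)$,
$$0\le\langle r,(u\cdot x)_+\rangle\le2\lambda r_0|u_0|+\frac{k_1|v|}{2\sqrt n}\le\lambda .$$
Thus $\langle r,h_\Theta\rangle$ is at most the penalty of $\Theta$. Since $\frac12(h-1)^2\ge r(1-h)-\frac12r^2$,
$$L^*\ge\langle r,1\rangle-\tfrac12\|r\|^2=\frac7{16}-\frac{\delta k_1^2}{64}+O(\delta^2).$$

For an upper bound, take the single neuron $(W\cdot x)_+$ with $W=e_0/(8\lambda)+cv^*$ and $c=\delta k_0/16$. With balanced layers, its penalty is $\lambda|W|\le\frac18+4c^2/\delta$. Its risk is at most $\frac5{16}-\frac12ck_0+\frac14c^2$. Hence
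$$L^*\le\frac7{16}-\frac{\delta k_0^2}{64}+O(\delta^2).$$

**Step 3: conclusion.** The objective value of an $\varepsilon$-minimizer determines $k_0$ within $O(\alpha^2+\delta+\varepsilon/\delta)$. If
$$\alpha^2/2\le\lambda^2\varepsilon n\le\alpha^2\qquad\text{and}\qquad\varepsilon\le\alpha^4,$$
it therefore determines $\mathrm{mc}$ within $O(\alpha)$. For a small constant $\alpha$, this error is below $c_0$. For large $n$, the two conditions can be met with either $\lambda$ or $\varepsilon$ held fixed. An algorithm as in the theorem would then estimate $\mathrm{mc}$ in time $2^{o(n)}$. ∎

### E Proof of Corollary 5

For finite data, compactness and Carathéodory's theorem show that $L^*$ is attained by a finite network. Let $r^*$ be its residual, and set
$$V^*(\theta)=\tfrac\lambda2|\theta|^2-\langle r^*,\sigma_\theta\rangle,\qquad\mathcal C=\big\{u:\ |u|=1,\ |\langle r^*,(u\cdot x)_+\rangle|=\lambda\big\}.$$
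Adding a small neuron to the minimizer shows that $V^*\ge0$. Rescaling its neurons shows that $V^*$ vanishes on them. By (1), every network therefore satisfies
$$L(\Theta)-L^*\ge\frac1N\sum_iV^*(\theta_i).$$

Fix a closed sector $O$ and a sign $\varsigma$ for $a$. On $O$, we have $\varsigma\langle r^*,(w\cdot x)_+\rangle=p\cdot w$ for some vector $p$. Let $\bar p$ be the projection of $p$ onto the convex cone $O$. Then $p\cdot w\le\bar p\cdot w$ on $O$, with equality at $w=\bar p$. Hence $V^*\ge0$ forces $|\bar p|\le\lambda$.

If $|\bar p|<\lambda$, then $V^*(\theta)\ge\frac12(\lambda-|\bar p|)|\theta|^2$. If $|\bar p|=\lambda$, then $u=\bar p/\lambda$ belongs to $\mathcal C$, and
$$V^*(\theta)\ge\frac\lambda2\big|w-|a|u\big|^2 .$$
In particular, each pair $(O,\varsigma)$ contributes at most one element to $\mathcal C$. There are finitely many pairs, so $V^*(\theta)\ge c_{P,\lambda}\operatorname{dist}(w,\{0\}\cup\mathbb R_+\mathcal C)^2$ for some $c_{P,\lambda}>0$. Theorem 3 completes the proof. ∎
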